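\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newcommand{\E}{\mathbb E}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Z}{\mathbb Z}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{A telescoping derivative of the Poisson mass,\\
and a short proof of the expansion\\ of the binomial mean absolute deviation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Elezovi\'c's complete asymptotic expansion of $\E|X-Np|$, where
$X\sim\Bin(N,p)$, $0<p<1$ and $q=1-p$. By De~Moivre's formula, this quantity is $2Npq$ times a
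quotient of three Poisson masses, each taken at its mode. When the expected Bernoulli terms are
added to the logarithm of a normalised Poisson mass, the derivative in the parameter telescopes to
a single term, and one integration proves the expansion to every order. Neither the gamma function
nor Stirling's series is used; the constant comes from Wallis's formula. The relative error after
$M$ corrections is $O((Npq)^{-M-1})$ with a constant depending only on $M$, so $p$ need not be
confined to a compact subset of $(0,1)$. The same derivative gives the expansion of the binomial
mass at a bounded distance from the mean. It also shows that the logarithmic series for
$\E|X-Np|$ is enveloping when $2Np$ is an integer.
\end{abstract}

% =====================================================================
\section{Introduction}

Consider a binomial variable $X$ with parameters $N\ge1$ and $p\in(0,1)$, and write $q=1-p$ and
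$b(k)=\Pr\{X=k\}$. Its mean absolute deviation has a closed form, found by De~Moivre:
\begin{equation}\label{eq:demoivre}
  \E|X-Np|=2\nu q\,b(\nu),\qquad \nu:=\lceil Np\rceil .
\end{equation}
Diaconis and Zabell~\cite{dz} give the history of this identity. For large $N$ its right-hand side
is close to $\sqrt{2Npq/\pi}$, and the corrections depend on the distance from the mean up to the
lattice,
\[
  h_N:=\nu-Np\in[0,1).
\]

Frame~\cite{frame} and Johnson~\cite{johnson} computed the first correction.
Elezovi\'c~\cite[Theorem 4.2]{e1} obtained all of them, in terms of Bernoulli polynomials of $h_N$.
His proof starts from Stirling's series for $\log\Gamma$ with its error bound, and re-expands it
about a shifted argument, uniformly in the shift. From this he derives a lemma on gamma quotients
with unequal scalings, and then the expansion of $b(\nu)$. Finally, a logarithmic series inside
that expansion cancels against the factor $\nu$ in \eqref{eq:demoivre}.

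Two later papers come closest to the present one. In \cite{e2} the final cancellation is explained
by size-biasing, the expansion of $b(\nu)$ being quoted from \cite{e1}. In \cite{e3} the theorem is
carried over to the Poisson, negative binomial and hypergeometric laws, with the shifted Stirling
series and the gamma-quotient lemma as inputs. In all three papers, then, the Bernoulli polynomials
and the error estimate come from the shifted Stirling series.

Our aim is a proof that needs none of this machinery. We establish the two main results of
\cite{e1}, with somewhat stronger error terms.
\begin{itemize}
\item[(A)] \emph{The mean absolute deviation.} For all $N\ge1$ and $0<p<1$, the logarithmic
  expansion of $\E|X-Np|$ holds with an exact integral remainder. After $M$ terms this remainder is
  at most an explicit constant, depending only on $M$, times $(Npq)^{-M-1}$; see
  Theorem~\ref{thm:mad}.
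\item[(B)] \emph{The local binomial mass.} For $|h|\le L$, where $L\ge1$, with $Np+h$ an integer and
  $Npq\ge2L$, the expansion of $b(Np+h)$ holds with an error of the same order, the constant now
  depending on $L$ too; see Theorem~\ref{thm:local}.
\end{itemize}
The whole proof of (A) is contained in Sections~\ref{sec:poisson} and~\ref{sec:mad}, and it does not
use (B). Section~\ref{sec:bounds} draws two-sided bounds from the remainder when $2Np\in\Z$.

\medskip\noindent
\textbf{Conventions.} The number $M\ge0$ of retained corrections is an integer, and $\{t\}$ is the
fractional part of $t$. The constant implied by $O_M$ depends on $M$ alone, and similarly for
$O_{M,L}$. If $p$ stays in a compact subset of $(0,1)$, then $pq$ is bounded below, and an error
$O_M((Npq)^{-M-1})$ is uniformly $O(N^{-M-1})$. This is the form of the estimates in \cite{e1}.

\medskip
The idea is to keep the factorials at integer arguments and to differentiate in the mean. The
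factorials in \eqref{eq:demoivre} are constant as long as $Np$ stays between two consecutive
integers, so they disappear from the logarithmic derivative. Continuity joins one such interval to
the next. To separate the three large quantities $Np$, $Nq$ and $N$, we use the familiar description
of the binomial law by two Poisson variables conditioned on their sum.

% =====================================================================
\section{The Poisson mass as a function of its parameter}\label{sec:poisson}

Let $B_k(t)$ be the Bernoulli polynomials, defined by
$ze^{tz}/(e^z-1)=\sum_{k\ge0}B_k(t)z^k/k!$, and let $B_k=B_k(0)$. The generating function gives
\begin{equation}\label{eq:bern}
  B_1(t)=t-\tfrac12,\qquad B_{k+1}'=(k+1)B_k(\cdot),\qquad B_k(1-t)=(-1)^kB_k(t),
\end{equation}
together with $B_k(t+1)-B_k(t)=kt^{k-1}$ for $k\ge1$. In particular
\begin{equation}\label{eq:ends}
  B_k(1)=B_k=(-1)^kB_k\qquad(k\ge2).
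\end{equation}
The only limit we quote is Wallis's formula, $\sqrt{\pi n}\,4^{-n}\binom{2n}{n}\to1$. For $x>0$ and
an integer $n\ge0$ put
\[
  P_n(x):=e^{-x}\frac{x^n}{n!}.
\]

\begin{lemma}[The Poisson mass at its mode]\label{lem:poisson}
Let $x>0$, and let $n\ge0$ be an integer with $n\le x\le n+1$. For every $M\ge0$,
\begin{equation}\label{eq:poisson}
  \log\bigl(\sqrt{2\pi x}\,P_n(x)\bigr)=-\sum_{k=1}^{M}\frac{B_{k+1}(x-n)}{k(k+1)\,x^k}+R_M(x),
\end{equation}
where
\begin{equation}\label{eq:R}
  R_M(x):=\int_x^\infty\frac{B_{M+2}(\{t\})-B_{M+2}(\{x\})}{(M+2)\,t^{M+2}}\,dt .
\end{equation}
Moreover $|R_M(x)|\le C_Mx^{-M-1}$, with $C_M:=2\max_{[0,1]}|B_{M+2}(t)|\big/\bigl((M+1)(M+2)\bigr)$.
\end{lemma}

\begin{proof}
For $n\ge0$ and any $x>0$ define
\[
  \Phi_{M,n}(x):=\log\bigl(\sqrt{2\pi x}\,P_n(x)\bigr)+\sum_{k=1}^{M}\frac{B_{k+1}(x-n)}{k(k+1)\,x^k}.
\]
The logarithm has derivative $(n+\frac12)/x-1=-B_1(x-n)/x$. The $k$-th summand has derivative
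\[
  \frac{B_k(x-n)}{k\,x^k}-\frac{B_{k+1}(x-n)}{(k+1)\,x^{k+1}} .
\]
These telescope, leaving
\begin{equation}\label{eq:derivative}
  \Phi_{M,n}'(x)=-\frac{B_{M+1}(x-n)}{(M+1)\,x^{M+1}} .
\end{equation}

Since $P_n(n+1)=P_{n+1}(n+1)$ and $B_{k+1}(1)=B_{k+1}(0)$, the functions $\Phi_{M,n}$ and
$\Phi_{M,n+1}$ agree at $n+1$. Hence there is one continuous function $\Phi_M$ on $(0,\infty)$ that
equals $\Phi_{M,n}$ between $n$ and $n+1$, for each $n$. We must show that $\Phi_M=R_M$.

By \eqref{eq:derivative}, $\Phi_1'(x)=O(x^{-2})$, so $\Phi_1$ has a finite limit $\ell$ at infinity.
Every $\Phi_M$ has the same limit, because $\Phi_M-\Phi_1=O_M(1/x)$. By Wallis's formula,
\[
  \ell=\lim_{n\to\infty}\bigl(2\Phi_0(n)-\Phi_0(2n)\bigr)
      =\lim_{n\to\infty}\log\Bigl(\sqrt{\pi n}\,4^{-n}\binom{2n}{n}\Bigr)=0 .
\]
Integrating \eqref{eq:derivative} from $x$ to infinity, with $M+1$ in place of $M$, therefore gives
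\[
  \Phi_{M+1}(x)=\int_x^\infty\frac{B_{M+2}(\{t\})}{(M+2)\,t^{M+2}}\,dt .
\]
To pass from $\Phi_{M+1}$ to $\Phi_M$ we subtract the last summand,
\[
  \frac{B_{M+2}(\{x\})}{(M+1)(M+2)\,x^{M+1}}=\int_x^\infty\frac{B_{M+2}(\{x\})}{(M+2)\,t^{M+2}}\,dt ,
\]
and obtain $\Phi_M=R_M$. The bound is immediate from \eqref{eq:R}.
\end{proof}

\begin{remark}[Earlier forms of the lemma]\label{rem:credit}
The expansion \eqref{eq:poisson} is known. With an $O$-term in place of $R_M$ it is
\cite[Theorem 4.1]{e3}, deduced there from the shifted Stirling series, and at $x=n$ it is
Stirling's series for $n!$. Remainders written as integrals of periodic Bernoulli functions are
classical for $\log\Gamma$; see Stieltjes~\cite{stieltjes} and, for a shifted argument, Diamond and
Straub~\cite[Proposition 4.1]{ds}. The telescoping in \eqref{eq:derivative} is the differentiated
form of the integrations by parts in the Euler--Maclaurin formula. The gluing is the usual way of
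studying the maximum term of a power series~\cite[Part Four, Ch.~1]{ps}, here the exponential
series. The point of the proof above is that, once the Poisson parameter is the variable, the shift
$x-n$ needs no separate expansion and no uniformity argument.
\end{remark}

% =====================================================================
\section{The mean absolute deviation}\label{sec:mad}

We begin by writing \eqref{eq:demoivre} in terms of Poisson masses. For completeness we include its
standard telescoping proof; compare \cite{dz} and \cite[Theorem 3.1]{e3}.

\begin{proposition}[De~Moivre's formula in Poisson form]\label{prop:factor}
For $N\ge1$, $0<p<1$ and $\nu=\lceil Np\rceil$,
\begin{equation}\label{eq:factor}
  \E|X-Np|=2Npq\,\frac{P_{\nu-1}(Np)\,P_{N-\nu}(Nq)}{P_N(N)} .
\end{equation}
\end{proposition}

\begin{proof}
From $(k+1)q\,b(k+1)=(N-k)p\,b(k)$ we get
\[
  (k-Np)\,b(k)=kq\,b(k)-(k+1)q\,b(k+1).
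\]
Summing over $\nu\le k\le N$ gives $\E(X-Np)^+=\nu q\,b(\nu)$. As $X-Np$ has mean zero,
\eqref{eq:demoivre} follows. Now $1\le\nu\le N$, and both $2\nu q\,b(\nu)$ and the right-hand side of
\eqref{eq:factor} are equal to
\[
  \frac{2\,N!}{(\nu-1)!\,(N-\nu)!}\;p^{\nu}q^{N-\nu+1}. \qedhere
\]
\end{proof}

Following \cite{e1}, put
\begin{equation}\label{eq:ak}
  a_k(h;p):=\frac{(-1)^{k+1}}{k(k+1)}
  \Bigl[B_{k+1}-\bigl(p^{-k}+(-1)^{k+1}q^{-k}\bigr)B_{k+1}(h)\Bigr]\qquad(k\ge1),
\end{equation}
and define $d_m=d_m(h;p)$ by
\begin{equation}\label{eq:dm}
  d_0=1,\qquad d_m=\frac1m\sum_{k=1}^{m}k\,a_k(h;p)\,d_{m-k}.
\end{equation}
By \eqref{eq:bern} and \eqref{eq:ends}, the coefficient \eqref{eq:ak} can also be written as
\begin{equation}\label{eq:ak-sym}
  a_k(h;p)=\frac{B_{k+1}-p^{-k}B_{k+1}(1-h)-q^{-k}B_{k+1}(h)}{k(k+1)} .
\end{equation}

\begin{theorem}[Expansion of the mean absolute deviation]\label{thm:mad}
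For all $N\ge1$, $0<p<1$ and $M\ge0$,
\begin{equation}\label{eq:mad-log}
  \log\frac{\E|X-Np|}{\sqrt{2Npq/\pi}}=\sum_{k=1}^{M}\frac{a_k(h_N;p)}{N^k}+\rho_M,
\end{equation}
where
\begin{equation}\label{eq:rho}
  \rho_M=R_M(Np)+R_M(Nq)-R_M(N),\qquad |\rho_M|\le\frac{3C_M}{(Npq)^{M+1}} .
\end{equation}
Furthermore,
\begin{equation}\label{eq:mad-mult}
  \E|X-Np|=\sqrt{\frac{2Npq}{\pi}}\,
  \Bigl(\sum_{m=0}^{M}\frac{d_m(h_N;p)}{N^m}+O_M\bigl((Npq)^{-M-1}\bigr)\Bigr).
\end{equation}
In particular, both error terms are $O(N^{-M-1})$, uniformly for $p$ in any compact subset of $(0,1)$.
\end{theorem}

\begin{proof}
Dividing \eqref{eq:factor} by $\sqrt{2Npq/\pi}$ gives
\[
  \frac{\E|X-Np|}{\sqrt{2Npq/\pi}}
  =\frac{\sqrt{2\pi Np}\,P_{\nu-1}(Np)\;\cdot\;\sqrt{2\pi Nq}\,P_{N-\nu}(Nq)}{\sqrt{2\pi N}\,P_N(N)} .
\]
Lemma~\ref{lem:poisson} applies to each of the three factors, since the differences $x-n$ are
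$1-h_N$, $h_N$ and $0$. In view of \eqref{eq:ak-sym}, this gives \eqref{eq:mad-log} with the stated
$\rho_M$. The bound on $\rho_M$ holds because $Np$, $Nq$ and $N$ are all at least $Npq$.

It remains to exponentiate. Put $z=1/(Npq)$ and $\alpha_k=(pq)^ka_k(h_N;p)$, which is $O_k(1)$ by
\eqref{eq:ak-sym}. With $f(y)=\exp\bigl(\sum_{k=1}^M\alpha_ky^k\bigr)$, the quotient above equals
$f(z)e^{\rho_M}$. Comparing coefficients in $f'=f\sum_k k\alpha_ky^{k-1}$ with \eqref{eq:dm} shows
that the Taylor coefficients of $f$ are $(pq)^md_m$ for $m\le M$. On $[0,1]$ the function $f$ and
its first $M+1$ derivatives are $O_M(1)$. So for $z\le1$, Taylor's theorem and
$e^{\rho_M}=1+O_M(z^{M+1})$ give \eqref{eq:mad-mult}. For $z>1$ the estimate is trivial:
$\E|X-Np|\le\sqrt{Npq}$, and each term $d_m/N^m=(pq)^md_m\,z^m$ is $O_M(z^{M+1})$.
\end{proof}

\begin{remark}[The coefficients]\label{rem:parity}
Since $B_{2j+1}=0$ for $j\ge1$, formula \eqref{eq:ak} splits into the two cases listed in \cite{e1}:
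\[
  a_{2j-1}=\frac{B_{2j}-(p^{1-2j}+q^{1-2j})B_{2j}(h)}{2j(2j-1)},\qquad
  a_{2j}=\frac{(p^{-2j}-q^{-2j})B_{2j+1}(h)}{2j(2j+1)} .
\]
The first of these, $a_1=\frac1{12}-B_2(h)/(2pq)$, is the correction of Frame and Johnson. By
\eqref{eq:ends} we have $a_k(0;p)=a_k(1;p)$, so at an integer mean one may equally take $h_N=1$.
Thus Theorem~\ref{thm:mad} contains all of \cite[Theorem 4.2]{e1}.
\end{remark}

% =====================================================================
\section{The local binomial mass}\label{sec:local}

Identity \eqref{eq:derivative} holds for every $x>0$, and not only for $n\le x\le n+1$. This is
enough to recover \cite[Theorem 3.1]{e1} as well.

\begin{theorem}[Expansion at a bounded displacement]\label{thm:local}
Let $M\ge0$, $L\ge1$ and $0<p<1$. Suppose that $|h|\le L$, that $r=Np+h$ is an integer, and that
$Npq\ge2L$. Then
\begin{equation}\label{eq:local}
  \log\bigl(\sqrt{2\pi Npq}\;b(r)\bigr)
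  =\sum_{k=1}^{M}\frac{A_k(h;p)}{N^k}+O_{M,L}\bigl((Npq)^{-M-1}\bigr),
\end{equation}
where $A_k(h;p)=a_k(h;p)+(-h)^k/(kp^k)$. If $c_m$ is defined by \eqref{eq:dm} with $A_k$ in place of
$a_k$, then
\[
  \sqrt{2\pi Npq}\;b(r)=\sum_{m=0}^{M}\frac{c_m}{N^m}+O_{M,L}\bigl((Npq)^{-M-1}\bigr).
\]
\end{theorem}

\begin{proof}
Let $n$ be an integer with $|x-n|\le L$, where $x\ge2L$. Every $t$ between $n$ and $x$ satisfies
$t\ge x/2$ and $|t-n|\le L$. Integrating \eqref{eq:derivative} from $n$ to $x$ therefore gives
\[
  \Phi_{M,n}(x)=R_M(n)+O_{M,L}(x^{-M-1})=O_{M,L}(x^{-M-1}).
\]
So \eqref{eq:poisson} remains true in this wider range, with remainder $O_{M,L}(x^{-M-1})$. Apply it
to the three factors of
\[
  b(r)=\frac{P_r(Np)\,P_{N-r}(Nq)}{P_N(N)},
\]
for which the differences $x-n$ are $-h$, $h$ and $0$. The coefficient of $N^{-k}$ is then
\eqref{eq:ak-sym} with $B_{k+1}(1-h)$ replaced by
\[
  B_{k+1}(-h)=B_{k+1}(1-h)-(k+1)(-h)^k,
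\]
and this is $A_k(h;p)$. Since $(pq)^kA_k=O_{k,L}(1)$ and $Npq\ge1$, the exponentiation is the same
as in Theorem~\ref{thm:mad}.
\end{proof}

% =====================================================================
\section{Two-sided bounds}\label{sec:bounds}

When $h_N$ is $0$ or $\frac12$, the integrand of \eqref{eq:R} keeps one sign. This follows from the
classical inequality $(-1)^{J+1}B_{2J+1}(t)>0$ for $0<t<\frac12$ and $J\ge0$; see
\cite[\S\S24.9, 24.12]{dlmf}. Indeed, together with \eqref{eq:bern} it shows that on $[0,1]$ the
polynomial $(-1)^JB_{2J+2}(t)$ is largest exactly at the endpoints and smallest exactly at $\frac12$.

\begin{theorem}[Enveloping at integer and half-integer means]\label{thm:envelope}
Let $0<p<1$ and $2Np\in\Z$, and put $T_J=\sum_{j=1}^{J}a_{2j-1}(h_N;p)\,N^{1-2j}$ for $J\ge0$. Then
\[
  \log\frac{\E|X-Np|}{\sqrt{2Npq/\pi}}-T_J
\]
is nonzero, with sign $(-1)^{J+1}$ if $h_N=0$ and sign $(-1)^J$ if $h_N=\frac12$. In both cases the
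logarithm lies strictly between $T_J$ and $T_{J+1}$.
\end{theorem}

\begin{proof}
The coefficients $a_{2j}$ vanish, because $B_{2j+1}(0)=B_{2j+1}(\frac12)=0$. The difference in
question is therefore $\rho_{2J}$. By \eqref{eq:R} and the extremal property just noted,
$(-1)^JR_{2J}(x)$ is negative when $\{x\}=0$ and positive when $\{x\}=\frac12$. If $h_N=\frac12$, all
three terms of \eqref{eq:rho} thus have sign $(-1)^J$. If $h_N=0$, then
\[
  \rho_{2J}=\Bigl(\int_{Np}^{N}+\int_{Nq}^{\infty}\Bigr)
  \frac{B_{2J+2}(\{t\})-B_{2J+2}}{(2J+2)\,t^{2J+2}}\,dt,
\]
and the integrand has sign $(-1)^{J+1}$ off the integers.
\end{proof}

\begin{example}
For $N=2$ and $p=\frac14$ we have $h_N=\frac12$ and $\E|X-Np|=\frac9{16}$. The logarithm is
$0.1408\ldots$, and it lies between $T_2=0.1322\ldots$ and $T_1=0.1527\ldots$.
\end{example}

The case $h_N=0$ is proved in \cite[\S5]{e1}, by Binet's formula and a partial-fraction expansion of
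its kernel. The case $h_N=\frac12$ is an exception to the remark made there that enveloping requires
an integer mean. The two signs of $R_{2J}$ correspond to the known enveloping of the series for
$\log\Gamma(x)$ and $\log\Gamma(x+\frac12)$; see Brent~\cite{brent}.

% =====================================================================
\section{Concluding remarks}

\begin{enumerate}
\item A Poisson variable of mean $x$ has mean absolute deviation $D(x)=2xP_{\lfloor x\rfloor}(x)$; see
  \cite[\S4]{e3}. In this notation Proposition~\ref{prop:factor} reads
  \[
    \E|X-Np|=\frac{D(Np)\,D(Nq)}{D(N)} .
  \]
  This accounts for the three terms of \eqref{eq:ak-sym} and for their weights $1$, $p^{-k}$ and
  $q^{-k}$. The factor $\nu$ of \eqref{eq:demoivre} is absorbed before anything is expanded, as in
  the size-bias form of \cite{e2}, so no series has to cancel.
\item The Bernoulli polynomials have a simple origin in this proof. The logarithmic derivative of
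  $D(x)/\sqrt x$ is $-B_1(\{x\})/x$, and the functions $B_k(\{x\})/k!$ are the successive periodic
  primitives, of mean zero, of the sawtooth $B_1(\{x\})$.
\item The coefficients in Theorems~\ref{thm:mad} and~\ref{thm:local} are those of \cite{e1}. Our
  contribution is the route to them, through \eqref{eq:derivative} and \eqref{eq:factor}. It also
  yields the exact remainder \eqref{eq:rho}, which makes the expansion asymptotic whenever
  $Npq\to\infty$, even if $p$ tends to $0$ or $1$.
\end{enumerate}

% =====================================================================
\end{document}
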